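# Reach-Avoid Control of Driftless Systems via Smooth Static Feedback: Convergence Without Stability and Converse Guidance-Barrier Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies smooth time-invariant feedback for driftless systems with at least two pointwise independent inputs and arbitrarily small input bounds. Under the Lie algebra rank condition, such a feedback can make *every* trajectory from a compact set converge safely to a prescribed safe point outside that set. The safe set need only be open and connected, and remain connected when the initial set is removed. Every point can also be made locally attractive, although Brockett's theorem rules out asymptotic stability in the underactuated case. Without the rank condition, we characterize the compact smooth domains that a strict exponential control guidance-barrier function can certify. These certificates extend to input-constrained systems with drift, near a stabilizable manifold of rest states.

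## I. Introduction

Reach-avoid control seeks inputs that keep a system in a safe set until it arrives at a target. An exponential control guidance-barrier function (ECGBF) [3] certifies both requirements with one differential inequality. Ding, Bhave and Deka [1], building on [2], carry an ECGBF of a single integrator through input-constrained backstepping, and use the result as a terminal set for model predictive control (MPC). Their construction assumes that the kinematic model is fully actuated and that the function describing the safe set is already an ECGBF. This leaves a basic question: when do such a certificate and its smooth feedback exist, in the presence of obstacles and nonholonomic constraints?

Stabilization theory suggests that they rarely do. Nonholonomic constraints preclude smooth static stabilization [4], obstacles force undesired equilibria [5], and related obstructions apply to sets and to barrier functions [6], [7]. Standard remedies give up time invariance [8], continuity [9], or some of the initial states [5], [10]. The closest result is [10], whose smooth static regulators for a class of nonholonomic systems converge outside an exceptional set that accumulates at the goal. Recent converse theorems for reach-avoid certificates treat discrete-time control [11] or stochastic verification [12], where continuity of a feedback is not at issue.

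A reach-avoid task does not ask for Lyapunov stability, and we show that this changes the answer. For driftless systems with at least two pointwise independent inputs, the contributions are as follows.

- Under the rank condition, a smooth static feedback drives all states of a compact set safely to a given point, whenever the rest of the connected safe set is connected and contains that point. Moreover, every point can be made locally attractive (Theorem 1).
- Without the rank condition, a compact smooth domain is certified by a strict ECGBF if and only if the task is solvable in open loop and some continuous, strictly safe feedback has no equilibrium outside the target (Theorem 2).
- If a system with drift has a stabilizable manifold of rest states with these kinematics, the certificate lifts to it within its input limits and survives fast sampling (Theorem 3).

Sweeping defects into an unused region by a diffeomorphism is the idea behind Gromov's h-principle for open manifolds [13] and its foliated version [14]. It does not apply directly here, because a nonholonomic distribution generally has no symmetries. We use diffeomorphisms supported in thin slabs instead. As in Wilson's plugs [15], a trajectory makes a detour and then resumes almost where it left off.

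*Notations:* Smooth means $C^\infty$. The Lie derivative along $X$ is $\mathcal L_X$, and $\mathcal L_G\psi=[\mathcal L_{g_1}\psi,\dots,\mathcal L_{g_m}\psi]$. Coordinate vector fields are written $\partial_j$. A feedback is always static, meaning a function of the state alone.

## II. Preliminary

On a smooth $n$-dimensional manifold $\mathcal Y$, consider the kinematic model

$$\dot y=G(y)v=\sum_{j=1}^m g_j(y)v_j,\qquad v\in\mathcal V\subseteq\mathbb R^m. \tag{1}$$

The single integrator of [1] is the case $G=I$. The following assumption is in force throughout.

**Assumption 1.** We have $m\ge2$, the fields $g_j$ are smooth and linearly independent at every point, and $\mathcal V$ is a neighborhood of $0$.

Let $\mathcal D(y)$ be the span of the $g_j(y)$. A point is *joined to $A$ within $O$* if a trajectory of (1) with piecewise constant input leads from it to $A$ without leaving $O$. By time scaling, this notion does not depend on $\mathcal V$.

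The *rank condition* says that the $g_j$ and their iterated Lie brackets span each tangent space. By the Chow–Rashevskii theorem [16], it implies that any two points of a connected open set are joined within that set.

**Problem 1.** Given an open safe set $S$ and a compact initial set $K\subset S$, find a smooth feedback $k:S\to\mathcal V$ under which every trajectory from $K$ enters an open target $T$, or converges to a point $y^*$, without first leaving $S$.

**Definition 1** (Strict ECGBF, cf. [3]). A smooth function $\psi$ is a *strict ECGBF* for a control system and an open target $T$ if $\{\psi\ge0\}$ is compact and, for some $\lambda>0$,

$$\sup\dot\psi>\lambda\psi\quad\text{on }\{\psi\ge0\}\setminus T,$$

where the supremum is over the admissible inputs.

This implies the inequality used in [1]. For system (1), it is equivalent to

$$\{\psi\ge0\}\text{ is compact},\qquad \mathcal L_G\psi\ne0\ \text{ on }\{\psi\ge0\}\setminus T. \tag{2}$$

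**Definition 2** (Steering). A vector field *steers* a compact set $K$ to an open set $A$ *in time $\tau$* if each trajectory from $K$ lies in $A$ at some time in $[0,\tau)$.

By compactness, such a $\tau$ exists whenever all these trajectories enter $A$. Passing from a closed loop to a certificate is routine (compare [17]), and we record the form that we need.

**Lemma 1.** If a smooth vector field $X$ on a manifold steers $K$ to $T$, there is a smooth $\psi$ such that $\psi>0$ on $K$, the set $\{\psi\ge0\}$ is compact, and $\mathcal L_X\psi>0$ on $\{\psi\ge0\}\setminus T$.

*Proof.* The trajectory from $y\in K\setminus T$ is injective on some interval $[0,t_1]$ that ends in $T$. It therefore has a flow box with coordinates $(t,w)$, $-2\delta<t<t_1+2\delta$, in which $X=\partial_t$, $y=(0,0)$ and $\{t\ge t_1\}\subset T$. Set $\phi_y=a(t)\kappa(w)$. Here $\kappa\ge0$ is a bump function with $\kappa(0)>0$, and $a\ge0$ is supported in $[-\delta,t_1+\delta]$ with $a'>0$ on $(-\delta,t_1]$. For $y\in K\cap T$, let $\phi_y\ge0$ be a bump function supported in $T$ and positive at $y$.

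Outside $T$ we have $\mathcal L_X\phi_y\ge0$, strictly wherever $\phi_y>0$. Some finite sum $\phi$ of these functions is positive on $K$. Take $\psi=\phi-\frac12\min_K\phi$. ∎

## III. Reach-Avoid Control by Smooth Static Feedback

Our strategy is to solve Problem 1 for a very large target and then shrink the target. Section III-A develops this operation. Sections III-B and III-C derive the convergence and converse theorems, and Section III-D treats drift.

### A. Shrinking the Target

Fix an open set $M\subseteq\mathcal Y$ and a complete Riemannian metric on $M$. Call a vector field on $M$ *admissible* if it is smooth, bounded and tangent to $\mathcal D$. Its trajectories then stay in $M$ for all time. The input bound will be imposed afterwards by slowing the motion.

A *box* is a chart $\Omega\subset M$, with coordinates $y\in(-7,7)^n$, in which $\mathcal D$ has a frame

$$e_1=\partial_1,\qquad e_j=\partial_j+\sum_{l>m}c_{jl}(y)\,\partial_l\quad(2\le j\le m). \tag{3}$$

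Its *core* is $B=(-1,1)^n$ and its *end* is $E=[2,4]\times[-1,1]^{n-1}$. The key step removes a core from the target when the corresponding end remains in it.

**Lemma 2.** Let $K\subset M$ be compact and $A\subset M$ open. Let $\Omega$ be a box with $E\subset A$, and suppose that $\Omega\subset K$ or $\Omega\cap K=\emptyset$. Let $X$ be an admissible field without zeros in $\Omega$ that steers $K$ to $A\cup B$ in time $\tau$. Then some admissible $X'$ steers $K$ to $A$ in the same time $\tau$, has no zeros in $\Omega$, and equals $X$ outside a compact subset of $\Omega$.

*Proof.* Put $Q=[-5,5]^n$ and $Q'=[-6,6]^n$, and write $X=\sum_{j\le m}X_je_j$ in $\Omega$.

*Step 1: Margins.* By compactness, there is $d>0$ such that each trajectory from $K$ passes, before time $\tau$, through a point whose closed $d$-ball lies in $A\cup B$. By Grönwall's inequality, there is $\eta>0$ such that a curve starting in $K$ with

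$$\int_0^\tau\|\dot y-X(y)\|\,dt\le\eta \tag{4}$$

stays, on $[0,\tau]$, within $d$ of the trajectory of $X$ with the same initial point. Fix $\beta>0$ such that

$$\beta<\min_{Q'}|(X_1,\dots,X_m)|,\qquad \beta\tau\max_{Q'}\|e_2\|<\eta/2.$$

*Step 2: Candidate fields.* Let $\Phi^r$ be the flow of $\zeta\partial_1$, where $\zeta$ is smooth, supported in $Q$, and equal to $1$ on $[-1,4]\times[-1,1]^{n-1}$. For a smooth $\chi:\mathbb R\to[0,1]$, define

$$h(y)=\Phi^{3\chi(y_2)}(y).$$

This is a diffeomorphism of $M$, supported in $Q$, that changes only $y_1$. The hypothesis on $\Omega$ gives $h(K)=K$.

For a smooth $p:M\to[0,\beta]$ supported in $Q'$, define

$$\hat X(y)=\sum_{j\le m}X_j(y)\,e_j(h(y))+p(y)\,e_2(h(y)) \tag{5}$$

in $\Omega$, reading the $e_j$ as vectors in $\mathbb R^n$. Set $\hat X=X$ elsewhere. The first $m$ components of $\hat X$ are $X_1,X_2+p,X_3,\dots,X_m$, so it has no zeros in $\Omega$. Since (5) contains no derivative of $h$, we have $|\hat X|\le L$ on $Q'$ with $L$ independent of $\chi$ and $p$.

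The vector $Dh(y)\hat X(y)$ differs from $\hat X(y)$ by a multiple of $\partial_1$. Both $\hat X(y)$ and $\partial_1$ belong to $\mathcal D(h(y))$. Hence the push-forward $X'=h_*\hat X$ is admissible, has no zeros in $\Omega$, and equals $X$ outside $Q'$. It remains to choose $\chi$ and $p$ so that $\hat X$ steers $K$ to $h^{-1}(A)$ in time $\tau$.

*Step 3: Choice of $\chi$ and $p$.* Let $\bar y\in Q$ satisfy $X_2(\bar y)=0$. Then $X_j(\bar y)\ne0$ for some $j\le m$ with $j\ne2$. On a small ball $U\subset Q'$ about $\bar y$, we have $|X_2|<\beta$ and $|X_j|\ge2c$ for some $c>0$. Every linear form $\ell$ within $c/L$ of $dy_j$ then satisfies $|\ell(\hat X)|\ge c$ on $U$, with the sign of $X_j$, for *all* the fields (5).

Choose $n$ independent such forms and a parallelepiped $\{y:|\ell_i(y-\bar y)|<r\text{ for all }i\}$ with closure in $U$. Finitely many of these parallelepipeds cover $Q\cap\{X_2=0\}$. Call their union $P$.

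For each integer $\nu\ge1$, choose:

- $p_\nu$, compactly supported in $P$ and equal to $\beta$ at the points of $P$ at distance at least $1/\nu$ from $\partial P$;
- $\chi_\nu$, equal to $1$ on $\nu^{-1}\mathbb Z\cap[-1,1]$ and with support of measure at most $1/\nu$.

Denote the resulting maps and fields by $h_\nu$ and $\hat X_\nu$. Outside the slabs $N_\nu=\{y\in Q:\chi_\nu(y_2)\ne0\}$, we have $h_\nu(y)=y$ and $\hat X_\nu=X+p_\nu e_2$.

*Step 4: Little time is spent in the slabs.* Suppose that every $\nu$ fails. Then $\hat X_\nu$ has a trajectory $y^\nu$ from $K$ that avoids $h_\nu^{-1}(A)$ on $[0,\tau)$. The speeds are uniformly bounded, so a subsequence converges uniformly on $[0,\tau]$ to a curve $y$.

While $y$ is in one of the balls $U$, the associated functions $\ell_i(y(t))$ are strictly monotone. The times at which $y$ meets the boundary of a given parallelepiped thus form a closed discrete set. Consequently, $y$ meets $\partial P$ only finitely often.

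Near a point of $P$, the second component of $\hat X_\nu$ is $X_2+\beta>0$ for large $\nu$. Near a point of $Q\setminus\overline P$, it is $X_2\ne0$. This proves:

$(*)$ With finitely many exceptions, each time $t$ with $y(t)\in Q$ has a neighboring interval $I\ni t$, open in $[0,\tau]$, on which $\dot y^\nu_2$ has constant sign and $|\dot y^\nu_2|\ge c_I>0$ for all large $\nu$.

During such an interval, $y^\nu$ spends time at most $1/(c_I\nu)$ in $N_\nu$. Near a time with $y(t)\notin Q$, it spends none for large $\nu$. Remove arbitrarily short intervals around the exceptional times and take a finite cover of the rest. It follows that the total time spent by $y^\nu$ in $N_\nu$ tends to zero.

*Step 5: Contradiction.* By Step 4 and the choice of $\beta$, the curves $y^\nu$ satisfy (4) for large $\nu$. Thus $y$ enters $A\cup B$ before time $\tau$. There is therefore a compact interval $J\subset[0,\tau)$ of positive length with $y(J)\subset A$ or $y(J)\subset B$.

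In the first case, $y^\nu$ visits $A\setminus N_\nu\subset h_\nu^{-1}(A)$ for large $\nu$. In the second case, $(*)$ shows that $y_2^\nu(J)$ contains an interval whose length is bounded below independently of $\nu$. For large $\nu$, the curve $y^\nu$ then visits a point of $B$ with $y_2\in\nu^{-1}\mathbb Z$. The map $h_\nu$ sends this point into $E\subset A$. Both cases contradict the choice of $y^\nu$. ∎

Boxes can be placed along any open-loop trajectory, which makes the operation global.

**Lemma 3.** Let $K\subset M$ be compact, and let $A,O\subset M$ be open, with $O\subset K$ or $O\cap K=\emptyset$. Suppose that every point of $O$ is joined to $A$ within $O$. Let an admissible field $X$, without zeros in $O\setminus A$, steer $K$ to $A\cup O$ in time $\tau$. Then some admissible $X'$ steers $K$ to $A$ in time $\tau$, has the same zeros as $X$, and equals $X$ outside a compact subset of $O$.

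*Proof.* A *chain* is a finite sequence of boxes in $O$, free of zeros of $X$, whose ends and cores satisfy

$$E_i\subset A\cup B_1\cup\dots\cup B_{i-1}.$$

Let $\mathcal E$ be the union of $A$ and all cores that occur in chains. This set is open. Since chains can be concatenated, each compact subset of $\mathcal E$ is covered by $A$ and the cores of a single chain.

We claim that $O\subset\mathcal E$. Otherwise, follow a trajectory within $O$ from a point outside $\mathcal E$ to $A$, and let $q$ be its last point outside $\mathcal E$. Then $q\in O\setminus A$, so $X(q)\ne0$. Just after $q$, the trajectory lies in $\mathcal E$ and follows $Gv$ for a constant $v\ne0$.

Choose coordinates centered at $q$ in which $Gv=\partial_1$. A linear change of $y_2,\dots,y_n$ makes $\mathcal D(q)$ the span of $\partial_1,\dots,\partial_m$, so a frame (3) exists nearby. Rescale first $y_1$ and then the other coordinates. This gives a box in $O$, free of zeros, whose core contains $q$ and whose end lies in $\mathcal E$. Appending it to a chain that covers its end gives $q\in\mathcal E$, a contradiction.

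By compactness of $K$, some compact subset of $A\cup O$ is met before time $\tau$ by every trajectory from $K$. Hence $X$ steers $K$ to $A\cup B_1\cup\dots\cup B_N$ in time $\tau$ for a single chain. Apply Lemma 2 to remove $B_N,\dots,B_1$ in that order. ∎

### B. Safe Convergence to a Point

Lemma 3 does not increase the time bound, so it can be applied infinitely often.

**Lemma 4.** Assume the rank condition. Let $K\subset M$ be compact, and let $O\subset M$ be a connected open neighborhood of $y^*$ with $O\subset K$ or $O\cap K=\emptyset$. Suppose that an admissible field without zeros in $O\setminus\{y^*\}$ steers $K$ to $O$. Then there is a smooth feedback $k:M\to\mathcal V$ under which every trajectory from $K$ stays in $M$ and converges to $y^*$.

*Proof.* Let $X^0$ be the given field and $\tau$ its time bound. Put $O_0=O$, and choose nested, relatively compact coordinate balls $O_1\supset O_2\supset\cdots$ in $O$ that shrink to $y^*$. Apply Lemma 3 successively with $(A,O)=(O_{i+1},O_i)$. This gives admissible fields $X^i$ that steer $K$ to $O_i$ in time $\tau$, with $X^{i+1}=X^i$ outside $O_i$. They define a smooth field $X^\infty=Gk^\infty$ on $M\setminus\{y^*\}$.

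Suppose that a trajectory of $X^\infty$ from $K\setminus\{y^*\}$ existed on all of $[0,\tau]$. It would avoid some $O_i$, and would therefore be a trajectory of $X^i$ that avoids $O_i$. This is impossible. The trajectory thus has finite lifetime, and eventually leaves every compact subset of $M\setminus\{y^*\}$. Its speed is bounded outside $O_1$, so it remains in a compact subset of $M$. Hence it converges to $y^*$.

Let $\mathcal V$ contain the closed ball of radius $r$. Take a locally finite partition of unity $(\rho_i)_{i\ge1}$ on $M\setminus\{y^*\}$ with compact supports. Choose $\epsilon_i>0$ so that $\epsilon_i\rho_ik^\infty$ has $C^i$ norm at most $2^{-i}r$. Then

$$k=\sum_i\epsilon_i\rho_ik^\infty$$

is smooth on $M$, takes values in $\mathcal V$, and vanishes at $y^*$. Elsewhere it is a positive multiple of $k^\infty$, so it has the same oriented orbits. ∎

We can now solve Problem 1 for a point target.

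**Theorem 1.** Suppose that Assumption 1 and the rank condition hold. Let $S\subseteq\mathcal Y$ be open and connected, let $y^*\in S$, and let $K\subset S$ be a compact set of one of the following kinds:

(a) $S\setminus K$ is connected and contains $y^*$.

(b) $K$ is a connected domain with smooth, possibly empty, boundary and with $y^*$ in its interior. Some smooth feedback without zeros in $K\setminus\{y^*\}$ points strictly into $K$ along $\partial K$.

(c) $K$ is a sufficiently small neighborhood of $y^*$.

Then there is a smooth feedback $k:S\to\mathcal V$ under which every trajectory from $K$ stays in $S$ and converges to $y^*$. For each open $T\ni y^*$, there is also a strict ECGBF $\psi$ on $S$ that is positive on $K$.

*Proof.* Take $M=S$. The last assertion follows from the first by Lemma 1, so it suffices to verify the hypotheses of Lemma 4.

(a) Let $K'\subset S$ be a compact neighborhood of $K$, and put $O=\operatorname{int}K'$ and $A=S\setminus K$. The nowhere vanishing field $g_1/\|g_1\|$ trivially steers $K'$ to $A\cup O=S$. Any trajectory from a point of $O$ to $y^*$ meets $O\setminus K$ before it can leave $O$, so each point of $O$ is joined to $A$ within $O$. Lemma 3, applied to $K'$, yields a nowhere vanishing admissible field that steers $K$ to $S\setminus K$. Now apply Lemma 4 with $O=S\setminus K$.

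(b) Cut the feedback off outside a compact neighborhood of $K$, and take $O=\operatorname{int}K$.

(c) We construct an admissible field with an asymptotically stable periodic orbit through $y^*$. This suffices: such a field has no zeros in a thin compact tube around the orbit, and steers the tube to its interior. Lemma 4 then applies to the tube, which is a neighborhood of $y^*$.

Choose a basis $v^1,\dots,v^m$ of $\mathbb R^m$ and a coordinate ball about $y^*$ in $S$ on which every field $Gv^i$ increases $y_1$. These fields satisfy the rank condition. Krener's construction [18], [16, Ch. 8] provides fields $Y_1,\dots,Y_n$ among them, and arbitrarily small positive durations, at which the map

$$(t_1,\dots,t_n)\mapsto e^{t_nY_n}\circ\cdots\circ e^{t_1Y_1}(y^*)$$

has rank $n$. The corresponding arc is a graph over the $y_1$-axis, and its complement in the ball is connected.

Prolong the arc slightly along $Gv^1$ at both ends, and join the new ends within the complement of the original arc. Delete all closed subloops from the resulting return path. We obtain a simple closed trajectory that contains the original arc and has a piecewise constant nonzero input. No input is a negative multiple of its predecessor, since the curve would otherwise retrace itself.

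Replace each switch, including the one at $y^*$, by a smooth convex interpolation of duration $\delta$. The input remains nonzero. As $\delta\to0$, the endpoint, viewed as a function of $(t_1,\dots,t_n)$, converges in $C^1$ to a local diffeomorphism that attains $y^*$. A small change of the durations therefore closes the curve again and preserves rank $n$. For small $\delta$ the new loop is simple. Indeed, it is uniformly close to a simple loop, and around each time, corners included, some linear function increases along it on an interval of length independent of $\delta$.

After time is rescaled to a fixed period, a change of durations becomes a smooth change of input. The linearization along the loop is thus controllable over one period. Take tubular coordinates $(\theta,\xi)\in\mathbb S^1\times\mathbb R^{n-1}$, and write $v=v^0(\theta)+w$, where $v^0$ is the input along the loop. The transverse linearization $\dot\xi=F(\theta)\xi+H(\theta)w$ is a quotient of the full linearization, so it is controllable too.

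A controllable periodic linear system is exponentially stabilized by a periodic gain [19], which can be taken smooth by approximation. Applying this gain as a function of $\theta$ makes the loop asymptotically stable. Cutting the feedback off away from the loop gives the required field. ∎

For $m<n$, the equilibrium in case (c) cannot be Lyapunov stable [4]. Some trajectories that start near $y^*$ make an excursion before they converge. For this class of systems, Brockett's obstruction therefore disappears once stability is dropped. Case (b), with a constant nonzero input, gives *global* convergence on every compact connected $\mathcal Y$.

### C. Characterization of Certifiable Safe Sets

We next consider the setting of [1], where the certificate must describe the whole safe set. The rank condition is not needed, and the target may meet the boundary.

**Theorem 2.** Suppose that Assumption 1 holds. Let $b$ be smooth, with $0$ a regular value and $C=\{b\ge0\}$ compact, and let $T$ be open. There is a smooth $\sigma>0$ such that $\sigma b$ is a strict ECGBF for (1) and $T$ if and only if both of the following hold:

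(i) Every point of $\{b>0\}$ is joined to $T$ within $\{b>0\}$.

(ii) There is a continuous $k_0:C\setminus T\to\mathbb R^m\setminus\{0\}$ with $(\mathcal L_Gb)\,k_0>0$ on $\partial C\setminus T$.

*Proof.* If $\psi=\sigma b$ satisfies (2), then $k_0=(\mathcal L_G\psi)^\top$ satisfies (ii). Under this feedback, $\dot\psi$ has a positive lower bound on $C\setminus T$. Each trajectory from $\{b>0\}$ therefore enters $T$ without leaving $\{b>0\}$. A piecewise constant approximation of its input gives (i).

Conversely, the conditions in (ii) are strict and are imposed on compact sets. By extension and approximation, we may take $k_0$ smooth and compactly supported on $M=\mathcal Y$. The field $Gk_0$ steers $C$ to $T\cup\{b>0\}$. Apply Lemma 3 with $K=C$, $A=T$ and $O=\{b>0\}$. It gives an admissible $X$ that steers $C$ to $T$ and satisfies $\mathcal L_Xb>0$ on $\partial C\setminus T$.

Lemma 1 gives a smooth $V$ with $\mathcal L_XV>0$ on $C\setminus T$. For $\sigma=e^{NV}$,

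$$\mathcal L_X(\sigma b)=\sigma\,(\mathcal L_Xb+Nb\,\mathcal L_XV).$$

On the compact set $C\setminus T$, the first term in parentheses is positive where $b$ is small. The second is nonnegative, and it dominates elsewhere when $N$ is large. Hence (2) holds. ∎

Condition (ii) involves no trajectories. It asks that $\mathcal L_Gb$ be nonzero on $\partial C\setminus T$ and extend from there to $C\setminus T$ without zeros. Thus equilibria can be forced by topology, but limit cycles and all other recurrence outside the target are then removable whenever (i) holds.

**Remark 1.** For $G=I$, both conditions hold as soon as each component of $\{b>0\}$ meets $T$. To obtain (ii), take an inward field with finitely many zeros and move them into $T$ by a diffeomorphism supported in $\{b>0\}$. On such domains, the kinematic ECGBF inequality assumed in [1] can always be achieved by rescaling $b$.

**Remark 2.** If $\mathcal Y=\mathbb R^n$, then $\sigma$ can be a positive sum-of-squares polynomial. Approximate $e^{NV/2}$ in $C^1(C)$ by a polynomial $q$, and use $q^2+\delta$ with $\delta>0$ small. Condition (2) persists.

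### D. Systems with Drift and Input Constraints

Consider a smooth control-affine system

$$\dot x=f(x)+g(x)u,\qquad x=(y,z)\in S\times\mathbb R^s,\quad u\in\mathcal U, \tag{6}$$

where $z=0$ describes the rest states.

**Assumption 2.** There are smooth $\alpha$ and $\Lambda$, with $\alpha(y,0)\in\operatorname{int}\mathcal U$ for all $y\in S$, such that $u=\alpha(x)+\Lambda(x)w$ gives

$$\dot y=F_1(y)z+H_1(y)w+R_1,\qquad \dot z=F_2(y)z+H_2(y)w+R_2.$$

Here $R_1,R_2=O(|z|^2+|z||w|)$ locally uniformly in $y$, each $F_2(y)$ is Hurwitz, and the steady-state gain $H_1-F_1F_2^{-1}H_2$ equals $G$.

This covers the systems of [1] when the outputs and their derivatives form global coordinates and the inputs that hold the system at rest lie in $\operatorname{int}\mathcal U$. For vector relative degree $(\gamma_i)$, impose $(\frac d{dt}+1)^{\gamma_i-1}\dot y_i=w_i$, which gives $G=I$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and let $\psi$ be a strict ECGBF on $S$ for (1) and $T$. Then (6) has a strict ECGBF $\Psi$ for the target $T\times\mathbb R^s$ such that $\Psi(y,0)>0$ exactly when $\psi(y)>0$. It is realized by a smooth feedback with values in $\mathcal U$ on $\{\Psi\ge0\}$.

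Moreover, there is $\Delta^*>0$ such that, under a zero-order hold with any period $\Delta<\Delta^*$, every trajectory from $\{\Psi\ge0\}$ reaches the target without first leaving $\{\Psi\ge0\}$.

*Proof.* By changing only negative values of $\psi$, we may assume that $\psi=-1$ outside a compact subset of $S$. Let $W(y)$ solve $F_2^\top W+WF_2=-I$, and define

$$\Psi=\psi(y)-d\psi(y)\,F_1F_2^{-1}z-\frac1\mu z^\top W(y)z,\qquad w=\epsilon\,(\mathcal L_G\psi)^\top.$$

The set $\{\Psi\ge0\}$ is compact. On it, $|z|=O(\sqrt\mu)$ and $\psi(y)\ge-O(\mu)$. For small $\mu$, the function $\alpha$ therefore maps it into $\operatorname{int}\mathcal U$, and $|\mathcal L_G\psi|^2\ge\delta>0$ on its part outside the target.

The first two terms of $\Psi$ have derivative $(\mathcal L_G\psi)w+O(|z|^2+|z||w|)$. On that part of $\{\Psi\ge0\}$, we obtain

$$\dot\Psi\ge\epsilon\delta-c(|z|^2+\epsilon|z|)+\frac{|z|^2-c|z|^3-c\epsilon|z|}{\mu},$$

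where $c$ is independent of small $\mu$ and $\epsilon$. Fix $\mu\le1$ so small that $c\mu+c|z|\le\frac12$ there. Then

$$\dot\Psi\ge\epsilon\delta+\frac{|z|^2/2-2c\epsilon|z|}{\mu}\ge\epsilon\delta-\frac{2c^2\epsilon^2}{\mu}.$$

For small $\epsilon$, the last expression is at least $\epsilon\delta/2$, and the input lies in $\mathcal U$. Since $\Psi$ is bounded above, a suitable $\lambda$ exists.

By uniform continuity, there is $\Delta^*>0$ such that holding the input from any state of $\{\Psi\ge0\}$ outside the target keeps $\dot\Psi\ge\epsilon\delta/4$ for time $\Delta^*$. Each sampling interval then increases $\Psi$ by a fixed amount, so some sample lies in the target. ∎

Theorems 1–3 thus establish the existence of input-constrained reach-avoid sets of the kind that [1] uses as MPC terminal sets. No rest state is lost in passing from the kinematic model to the dynamics.

## IV. Examples

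**Example 1.** Consider the unicycle

$$\dot y_1=v_1\cos\theta,\qquad \dot y_2=v_1\sin\theta,\qquad \dot\theta=v_2$$

on $S=S_0\times\mathbb S^1$, where $S_0\subset\mathbb R^2$ is any connected open workspace. Fix a goal pose and *any* compact initial set in $S$. Let $K_0\subset S_0$ be a compact connected set containing all their positions. Choose a smooth function $\varphi$ of position that is positive on $K_0$, equals $-1$ outside a compact subset of $S_0$, and has $0$ as a regular value. Put

$$a_1=\nabla\varphi\cdot(\cos\theta,\sin\theta),\qquad a_2=\partial_\theta a_1,\qquad b=\varphi+\tfrac\kappa2a_1a_2.$$

The nowhere vanishing feedback $v=(\kappa a_1,1)$ gives $\dot b=\frac\kappa2|\nabla\varphi|^2+O(\kappa^2)$, which is positive on $\{b=0\}$ for small $\kappa>0$. Theorem 1(b) applies to the component of $\{b\ge0\}$ that contains $K_0\times\mathbb S^1$. One smooth static feedback therefore brings every initial pose asymptotically to the exact goal pose without collision.

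The car in [1, Example 1] has speed $z$, with acceleration $a$ and turn rate $\omega$ as inputs. It satisfies Assumption 2 with $a=-z+w_1$ and $\omega=w_2$. Theorem 3 certifies all rest states over the chosen initial set, for any open neighborhood of the goal pose and any positive actuator limits. At these states the decoupling matrix used in [1] is singular.

**Example 2.** Consider Brockett's integrator

$$\dot y_1=v_1,\qquad \dot y_2=v_2,\qquad \dot y_3=y_1v_2-y_2v_1.$$

The dilations $(ry_1,ry_2,r^2y_3)$ preserve $\mathcal D$. By Theorem 1(c), each compact subset of $\mathbb R^3$ therefore lies in the region of attraction of the origin for some smooth static feedback.

The same system shows that connectedness of $S\setminus K$ cannot simply be omitted from Theorem 1(a). Let $S=\Sigma\times(-1,1)$ be a tubular neighborhood of a closed surface $\Sigma\subset\mathbb R^3$ of genus two. Take $K=\Sigma\times\{0\}$ and $T=\Sigma\times(-1,0)$. Every initial state can reach $T$ in open loop.

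Suppose that a smooth feedback did so safely, and take $\psi$ from Lemma 1. The set $Z=\{\psi=0\}\cap(\Sigma\times(0,1))$ is a closed orientable surface on which $\mathcal L_G\psi\ne0$. It carries the nowhere vanishing tangent field

$$(\mathcal L_{g_2}\psi)\,g_1-(\mathcal L_{g_1}\psi)\,g_2,$$

so its components are tori. Together, $Z$ and $K$ bound a compact region, so one of these tori projects to $\Sigma$ with nonzero degree. A map of nonzero degree is injective on real cohomology. This is impossible, because $H^1$ has dimension four for $\Sigma$ and two for a torus.

## V. Conclusion

For driftless systems with at least two independent inputs, the rank condition makes every point locally attractive under a suitable smooth static feedback. It also gives safe convergence from every compact set whose complement in a connected safe set is connected and contains the goal. For compact smooth domains, open-loop solvability and one topological extension condition characterize the existence of a strict ECGBF.

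These are existence results. The feedbacks may vary rapidly in space, and we give no bounds on convergence rates or polynomial degrees. For systems with drift, we treat only open targets and states near rest. Quantitative estimates and exact convergence under drift are left for future work.

## References

[1] J. Ding, N. J. Bhave, and S. A. Deka, "Reach-avoid model predictive control with guaranteed recursive feasibility via input constrained backstepping," arXiv:2604.03407, 2026.

[2] J. Ding, D. Yuan, and S. A. Deka, "Backstepping reach-avoid controller synthesis for multi-input multi-output systems with mixed relative degrees," arXiv:2505.03612, 2025.

[3] B. Xue, "Reach-avoid controllers synthesis for safety critical systems," arXiv:2302.14565, 2023.

[4] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

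[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[6] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[8] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[9] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," *J. Eur. Math. Soc.*, vol. 11, 2009.

[10] B. Yi, R. Ortega, and W. Zhang, "Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping," arXiv:1812.11538.

[11] B. Xue, "Necessary and sufficient Lyapunov-like conditions for reach-avoid verification of controlled deterministic discrete-time systems," arXiv:2611.41033, 2026.

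[12] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification," arXiv:2609.23981, 2026.

[13] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[14] M. Bertelson, "A h-principle for open relations invariant under foliated isotopies," *J. Symplectic Geom.*, vol. 1, 2002.

[15] F. W. Wilson, "On the minimal sets of non-singular vector fields," *Ann. of Math.*, vol. 84, 1966.

[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[17] S. Prajna and A. Rantzer, "Convex programs for temporal verification of nonlinear dynamical systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[18] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[19] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.
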